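\documentclass{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Assum}[Thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{Exp}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\md}{\mathop{}\!\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\pair}[2]{\left\langle #1,#2\right\rangle}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A short proof of global well-posedness\\ for generalized Onsager dynamics}
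\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model learned within a structured class of equations inherits every guarantee proved for that class.
For the infinite-dimensional Onsager class of Li, Zhu and Li, the basic guarantee is global well-posedness, which they obtain by Galerkin approximation, compactness and a Minty-type argument.
We give a short, self-contained proof.
Multiplying the transport operators by a nonnegative scalar cutoff makes the equation globally Lipschitz and preserves energy dissipation.
One contraction then solves the modified equation for all time, and dissipation shows that the cutoff equals one along the solution.
Neither compactness nor local solutions and their continuation are needed.
The stability estimate holds with the original constant, and the proof works in any Banach space, without the convolution and $L^2$-Lipschitz hypotheses.
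\end{abstract}

\section{Introduction}

When an evolution equation is fitted to data, its coefficients are unknown until training ends.
One would still like to know beforehand that the result will have solutions for all time and respond continuously to its initial state.
This can be arranged by restricting the search to a class of equations for which these properties are proved once and for all.
The fewer assumptions the proof uses, the more freedom remains in designing the model.

Li, Zhu and Li \cite{LZL} follow this approach for mesoscopic dynamics of the form
\begin{equation}\label{eq:onsager}
    \partial_t u=-[\mM(u)+\mW(u)]\frac{\delta V}{\delta u},
\end{equation}
with a coercive free energy $V$, a symmetric positive semi-definite operator $\mM$ and a skew-symmetric operator $\mW$.
Their analysis starts from global well-posedness: every initial state generates a unique global solution, and two solutions separate at most exponentially \cite[Theorems 4.1 and 4.3]{LZL}.
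The proof uses a periodic domain, convolution operators, and a uniformly smooth and uniformly convex state space compactly embedded in $L^2$.

In this paper, we prove the same theorem from one observation.
If $\theta(u)\ge0$ is any scalar function of the state, then replacing $(\mM,\mW)$ by $(\theta\mM,\theta\mW)$ gives another equation of the form \eqref{eq:onsager} with the \emph{same} free energy.
We take $\theta=1$ on the set $\{V\le V(u_\init)\}$, where $u_\init$ is the initial state, and $\theta=0$ away from it.
The new equation is globally Lipschitz, so a single contraction solves it on $[0,\infty)$.
It still dissipates $V$, so its solution stays where $\theta=1$ and therefore solves \eqref{eq:onsager}.

Section~\ref{sec:related} places this argument among earlier ones.
Section~\ref{sec:onsager} states the hypotheses and derives the properties of the vector field that we use.
Section~\ref{sec:analysis} proves the theorem and compares the proof with the original and with the classical ODE argument.
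Section~\ref{sec:conclusion} discusses its scope, which Appendix~\ref{sec:examples} illustrates with two examples.

\section{Related works}\label{sec:related}

Onsager's principle \cite{Onsager} was turned into a class of learnable finite-dimensional models in OnsagerNet, where dissipation of a coercive energy is already used to bound trajectories \cite[Theorem 1]{OnsagerNet}.
The function-space formulation studied here is due to \cite{LZL}, and other recent thermodynamically structured models for fields include \cite{Gruber,Sulskis,Zhao}.
We know of no later proof of the well-posedness theorem of \cite{LZL}.

The closest alternative comes from the theory of ODEs in Banach spaces.
There one constructs a local solution, derives a bound, and applies a continuation criterion; see \cite[Section 4.1]{AMR}, \cite[Section 4.3]{CH} and \cite[Propositions 1 and 2]{Sanchez}.
For Hamiltonian systems this approach appears in \cite{Gordon,Ebin}.
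In infinite dimensions the last step needs care, since a bounded solution of a smooth equation can have a finite lifetime \cite{DG}.
Given Lemma~\ref{lem:field} below, this classical route also applies to \eqref{eq:onsager} and is already shorter than the proof in \cite{LZL}.
We therefore use it as a second benchmark.

Both devices in our proof are classical.
Truncating a nonlinearity is standard, and multiplying a descent field by a cutoff built from distance functions is familiar from the deformation lemma of critical point theory \cite[Appendix A]{Rabinowitz}, \cite[Lemma 2.3]{Willem}.
The exponentially weighted norm is Bielecki's \cite{Bielecki}, and we use it as in \cite[Theorem 7.3]{Brezis}.
Our contribution is to combine them for the Onsager class and to identify the hypotheses that thereby become unnecessary.

\section{Generalized Onsager principle}\label{sec:onsager}

We first record the assumptions that we retain from \cite{LZL}, and then express them as properties of the right-hand side of \eqref{eq:onsager}.

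\subsection{Structural hypotheses}

Let $\mX$ be a real Banach space, let $\pair{\cdot}{\cdot}$ be the pairing between $\mX^*$ and $\mX$, and put $B(R)=\{v\in\mX:\norm{v}_\mX\le R\}$.
We study
\begin{equation}\label{eq:cauchy}
    \partial_tu=\mG(u),\qquad u(0)=u_\init\in\mX.
\end{equation}
As in \cite{LZL}, a solution on $[0,T]$ is an element of
\[
    W(0,T;\mX)=\{u\in L^2(0,T;\mX):\partial_tu\in L^2(0,T;\mX)\}
\]
that satisfies \eqref{eq:cauchy}, the equation holding for almost every $t$.
A global solution is a solution on every $[0,T]$.
Each element of $W(0,T;\mX)$ has a continuous representative which is a primitive of $\partial_tu$ \cite[Section 5.9.2, Theorem 2]{Evans}.
We always use this representative, so every solution satisfies
\begin{equation}\label{eq:integral}
    u(t)=u_\init+\int_0^t\mG(u(s))\md s.
\end{equation}

\begin{Assum}[Dissipation structure]\label{ass:structure}
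    We have $\mG(v)=-\mL(v)\mu(v)$ and $\mL(v)=\mM(v)+\mW(v)$ for all $v\in\mX$, where
    \begin{enumerate}
        \item the maps $\mM(v),\mW(v):\mX^*\to\mX$ are linear and satisfy, for all $\xi,\eta\in\mX^*$,
        \begin{gather*}
            \pair{\xi}{\mM(v)\eta}=\pair{\eta}{\mM(v)\xi},\qquad\pair{\xi}{\mM(v)\xi}\ge0,\\
            \pair{\xi}{\mW(v)\eta}=-\pair{\eta}{\mW(v)\xi};
        \end{gather*}
        \item $\mu:\mX\to\mX^*$ is the Fr\'echet derivative of a functional $V:\mX\to\mR$ that is coercive, meaning that every sublevel set $\{V\le c\}$ is bounded.
    \end{enumerate}
\end{Assum}

\begin{Assum}[Lipschitz continuity on bounded sets]\label{ass:lipschitz}
    For every $R>0$ there are constants $L_1(R)$ and $L_2(R)$ such that, for $v,w\in B(R)$,
    \begin{align*}
        \norm{\mu(v)-\mu(w)}_{\mX^*}&\le L_1(R)\norm{v-w}_\mX,\\
        \norm{\mL(v)-\mL(w)}_{\mX^*\to\mX}&\le L_2(R)\norm{v-w}_\mX.
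    \end{align*}
\end{Assum}

These two hypotheses are in force throughout Sections~\ref{sec:onsager} and~\ref{sec:analysis}.

\begin{Rem}\label{rem:hypotheses}
    They are Hypothesis 3.2 and the first two inequalities of Hypothesis 3.5 in \cite{LZL}.
    Coercivity is worded there in terms of sequences and is used in the form stated above.
    Complex-valued fields are covered by viewing $\mX$ as a real space and taking real parts of the pairings.
    We do not assume the remaining conditions of \cite{LZL}: uniform smoothness, uniform convexity and compact embedding (Hypothesis 3.1 there), the convolution structure (Hypothesis 3.4), and the $L^2$-Lipschitz bound on $\mG$ (the third inequality of Hypothesis 3.5).
\end{Rem}

\subsection{Properties of the vector field}

The operators $\mM$ and $\mW$ enter the proof only through the following lemma.

\begin{Lem}\label{lem:field}
    The map $\mG:\mX\to\mX$ is bounded and Lipschitz on every ball $B(R)$, and
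    \begin{equation}\label{eq:sign}
        \pair{\mu(v)}{\mG(v)}=-\pair{\mu(v)}{\mM(v)\mu(v)}\le0\qquad\forall v\in\mX.
    \end{equation}
\end{Lem}

\begin{proof}
    Skew-symmetry gives $\pair{\xi}{\mW(v)\xi}=0$, and \eqref{eq:sign} follows.

    Boundedness of $\mL(0)$ was not assumed, but it follows by the usual Hellinger--Toeplitz argument.
    For $\xi\in\mX^*$ and $\norm{\eta}_{\mX^*}\le1$,
    \[
        |\pair{\xi}{\mL(0)\eta}|=|\pair{\eta}{[\mM(0)-\mW(0)]\xi}|\le\norm{[\mM(0)-\mW(0)]\xi}_\mX.
    \]
    Thus the image of the unit ball under $\mL(0)$ is weakly bounded, and hence bounded by the uniform boundedness principle.

    On $B(R)$, the norms of $\mL$ and $\mu$ are therefore at most $\ell=\norm{\mL(0)}_{\mX^*\to\mX}+RL_2(R)$ and $m=\norm{\mu(0)}_{\mX^*}+RL_1(R)$.
    So $\mG$ is bounded there by $\ell m$, and
    \[
        \mG(w)-\mG(v)=\mL(v)[\mu(v)-\mu(w)]+[\mL(v)-\mL(w)]\mu(w)
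    \]
    gives the Lipschitz bound $\ell L_1(R)+mL_2(R)$.
\end{proof}

In keeping with the notation of \cite{LZL}, we write $L_4(R)$ for the least Lipschitz constant of $\mG$ on $B(R)$.

\section{Theoretical analysis}\label{sec:analysis}

We prove existence first, and then uniqueness and stability.
By Remark~\ref{rem:hypotheses}, the two theorems below contain Theorems 4.1 and 4.3 of \cite{LZL}.
Beyond Lemma~\ref{lem:field} and vector-valued calculus, we use only Banach's theorem that a strict contraction of a Banach space has a fixed point.

\subsection{Global well-posedness}

\begin{Thm}[Global existence]\label{thm:existence}
    Every $u_\init\in\mX$ generates a global solution $u\in C^1([0,\infty);\mX)$ of \eqref{eq:cauchy}.
    The energy $V(u(t))$ is non-increasing, so $u$ stays in the bounded set
    \[
        S=\{v\in\mX:V(v)\le V(u_\init)\}.
    \]
\end{Thm}

\begin{proof}
    \emph{Step 1: cutoff.}
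    Choose $r>1$ with $S\subseteq B(r-1)$, let $C$ bound $\norm{\mG}_\mX$ on $B(r)$, and put
    \[
        \theta(v)=\max\{0,\,1-\operatorname{dist}(v,S)\},\qquad\mF(v)=\theta(v)\mG(v),\qquad K=C+L_4(r).
    \]
    The function $\theta:\mX\to[0,1]$ is $1$-Lipschitz, equals $1$ on $S$ and vanishes outside $B(r)$.
    For $v\in B(r)$ and any $w\in\mX$,
    \begin{equation}\label{eq:cutoff}
    \begin{aligned}
        \norm{\mF(v)-\mF(w)}_\mX&\le|\theta(v)-\theta(w)|\norm{\mG(v)}_\mX+\theta(w)\norm{\mG(v)-\mG(w)}_\mX\\
        &\le K\norm{v-w}_\mX,
    \end{aligned}
    \end{equation}
    because $\theta(w)=0$ unless $w\in B(r)$.
    If neither point lies in $B(r)$, then $\mF(v)=\mF(w)=0$.
    Hence $\mF$ is $K$-Lipschitz on all of $\mX$, and it is bounded by $C\le K$.

    \emph{Step 2: contraction.}
    Let $E$ be the Banach space of continuous paths $p:[0,\infty)\to\mX$ with finite norm $\norm{p}_E=\sup_{t\ge0}\me^{-2Kt}\norm{p(t)}_\mX$, and define
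    \[
        (\Phi p)(t)=u_\init+\int_0^t\mF(p(s))\md s.
    \]
    The integral has norm at most $Kt$, so $\Phi$ maps $E$ into itself.
    For $p,q\in E$,
    \[
        \norm{(\Phi p)(t)-(\Phi q)(t)}_\mX\le\norm{p-q}_E\int_0^tK\me^{2Ks}\md s\le\tfrac12\me^{2Kt}\norm{p-q}_E.
    \]
    Thus $\Phi$ is a contraction and has a fixed point $u$.
    As a primitive of a continuous function, $u$ is $C^1$, with $u(0)=u_\init$ and $\partial_tu=\theta(u)\mG(u)$ on $[0,\infty)$.

    \emph{Step 3: dissipation.}
    By the chain rule, \eqref{eq:sign} and $\theta\ge0$,
    \begin{equation}\label{eq:dissipation}
        \frac{\md}{\md t}V(u)=\theta(u)\pair{\mu(u)}{\mG(u)}\le0.
    \end{equation}
    So $u(t)\in S$ for all $t\ge0$.
    Therefore $\theta(u(t))=1$ and $\partial_tu=\mG(u)$.
    Being $C^1$, the path $u$ belongs to $W(0,T;\mX)$ for every $T$.
\end{proof}

For the stability estimate we use the integral equation, which avoids differentiating the norm of $\mX$.

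\begin{Thm}[Global uniqueness and continuous dependence]\label{thm:uniqueness}
    Problem \eqref{eq:cauchy} has exactly one solution on each $[0,T]$, and exactly one global solution.
    Any two global solutions $\tilde u$ and $\bar u$, with initial states $\tilde u_\init$ and $\bar u_\init$, remain in a common ball $B(R)$.
    For every such $R$,
    \begin{equation}\label{eq:stability}
        \norm{\tilde u(t)-\bar u(t)}_\mX^2\le\me^{2L_4(R)t}\norm{\tilde u_\init-\bar u_\init}_\mX^2\qquad\forall t\ge0.
    \end{equation}
\end{Thm}

\begin{proof}
    We use Gr\"onwall's argument.
    Let $\tilde u$ and $\bar u$ be solutions on $[0,T]$, and let $B(R)$ be any ball containing both; one exists by continuity.
    Put $\delta(t)=\norm{\tilde u(t)-\bar u(t)}_\mX$ and $L=L_4(R)$.
    By \eqref{eq:integral},
    \[
        \delta(t)\le y(t):=\delta(0)+L\int_0^t\delta(s)\md s.
    \]
    Since $y'=L\delta\le Ly$, the function $\me^{-Lt}y(t)$ is non-increasing, and so $\delta(t)\le\me^{Lt}\delta(0)$ on $[0,T]$.
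    Taking $\delta(0)=0$ gives uniqueness.
    In particular, every global solution is the bounded one of Theorem~\ref{thm:existence}.
    If $R$ bounds two global solutions for all time, the estimate holds with this $R$ for every $T$, and squaring gives \eqref{eq:stability}.
\end{proof}

Since $V$ is continuous, all initial states near a given one lie in a single sublevel set.
One radius $R$ then serves for all of them, so \eqref{eq:stability} gives locally Lipschitz dependence on the initial state, uniformly on bounded time intervals.

\subsection{Comparison with earlier proofs}

Table~\ref{tab:comparison} lists the steps of the original proof, of the classical route described in Section~\ref{sec:related}, and of ours.
All three use the facts in Lemma~\ref{lem:field} and an energy inequality, so these are left out.

\begin{table}[ht]
    \centering
    \small
    \begin{tabular}{P{0.15\textwidth}P{0.27\textwidth}P{0.25\textwidth}P{0.19\textwidth}}
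    \toprule
    Task & Proof in \cite{LZL} & Classical ODE route & This paper\\
    \midrule
    Construction & Fourier--Galerkin systems, Peano's theorem, commutation of projections with $\mM$ and $\mW$ & Choice of a ball and a short time, invariance of the ball, contraction & Inequality \eqref{eq:cutoff}, contraction\\
    \addlinespace
    Removing the approximation & Weak compactness, Aubin--Lions lemma, Minty-type argument & None & $\theta=1$ on $S$\\
    \addlinespace
    Reaching all times & Extension of the Galerkin solutions, diagonal extraction & Maximal solution and continuation criterion, or uniform restarts and gluing & None\\
    \addlinespace
    Stability & Duality mapping, differentiation of the squared norm, Gr\"onwall & Gr\"onwall & Gr\"onwall\\
    \bottomrule
    \end{tabular}
    \caption{The steps in three proofs of global well-posedness.}
    \label{tab:comparison}
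\end{table}

Relative to \cite{LZL}, the compactness argument disappears, together with the hypotheses that support it.
Relative to the classical route, the saving is naturally smaller.
The single inequality \eqref{eq:cutoff} replaces both the localization in the Picard theorem and the entire continuation stage.
No existence time is ever chosen, and the only solution constructed is global from the start.

The form of the truncation matters here.
Another common choice is $\mG\circ\pi$, where $\pi$ is the radial retraction onto a ball; see, for example, \cite[Appendix A]{HW}.
Outside the ball, $\pair{\mu(v)}{\mG(\pi(v))}$ need not have a sign, so removing that truncation takes a further argument about the first exit time.
With a nonnegative scalar factor, \eqref{eq:dissipation} holds wherever the path goes, and no such argument is needed.

\section{Conclusion}\label{sec:conclusion}

Global well-posedness of the generalized Onsager dynamics follows from a cutoff, a contraction and the energy inequality.
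The proof never refers to the spatial domain or to Fourier modes.
Li, Zhu and Li ask for an extension of their analysis to other geometries, boundary conditions and state-dependent transport operators \cite[Section 7]{LZL}.
For well-posedness, Theorems~\ref{thm:existence} and~\ref{thm:uniqueness} provide it whenever Hypotheses~\ref{ass:structure} and~\ref{ass:lipschitz} hold.

We keep the requirement of \cite{LZL} that $\mL(v)$ map $\mX^*$ into $\mX$.
On $\mX=H^1$ this excludes $\mM=I$ and $\mW=-\partial_x$, both here and in the original theorem.
The results of \cite{LZL} on spectral representation, long-time limits, identifiability and time discretization are separate from well-posedness, and we have neither used nor reproved them.

\appendix

\section{Examples}\label{sec:examples}

These examples play no part in the proof.
The first satisfies our hypotheses but lies outside the class of \cite{LZL}.
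The second shows that Hypothesis~\ref{ass:lipschitz} cannot be weakened to local Lipschitz continuity in Theorem~\ref{thm:existence}.

\begin{Exp}[Dirichlet conditions and a non-convolution mobility]
    Let $\Omega\subset\mR^d$, $d\le3$, be a bounded open set.
    Take $\mX=H_0^1(\Omega)$ with norm $\norm{\nabla v}_2$, and let $A=(-\Delta)^{-1}:\mX^*\to\mX$.
    Set
    \[
        V(v)=\int_\Omega\left[\tfrac12|\nabla v|^2+\tfrac14(v^2-1)^2\right]\md x,\qquad
        \mM(v)\eta=A\left[(1+v^2)A\eta\right],\qquad\mW=0.
    \]
    Then $V(v)\ge\frac12\norm{v}_\mX^2$, $\mu(v)=-\Delta v+v^3-v$, and the form
    \[
        \pair{\xi}{\mM(v)\eta}=\int_\Omega(1+v^2)(A\xi)(A\eta)\md x
    \]
    is symmetric and positive semi-definite.
    H\"older's inequality and the embedding $H_0^1(\Omega)\hookrightarrow L^4(\Omega)$ give Hypothesis~\ref{ass:lipschitz}.
    The dynamics are therefore globally well-posed.
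\end{Exp}

\begin{Exp}[Finite lifetime at constant energy]
    We borrow from \cite{DG} the idea of traversing a bounded curve of infinite length in finite time.
    View $\mX=L^2((0,1);\mathbb C)$ as a real Hilbert space identified with its dual, and write $c_n(v)=\int_0^1v(x)\me^{-2\pi\mi nx}\md x$.
    Take $V(v)=\frac12\norm{v}_\mX^2$, $\mM=0$ and
    \[
        (\mW(v)\eta)(x)=-2\pi\mi x\,a(v)\,\eta(x),\qquad
        a(v)=1+\sum_{n\ge1}n^2\max\left\{0,|c_n(v)|-\tfrac12\right\}.
    \]
    Hypothesis~\ref{ass:structure} holds.
    Since $c_n(v)\to0$, all but finitely many terms of the sum vanish on the ball of radius $1/4$ about any given $v$.
    Hence $a$ and $\mW$ are locally Lipschitz.

    Let $u$ be a solution with $u_\init\equiv1$, and put $s(t)=\int_0^ta(u(\tau))\md\tau$ and $w_s(x)=\me^{2\pi\mi sx}$.
    The product $w_{-s(t)}u(t)$ has zero time derivative, so $u(t)=w_{s(t)}$ and $s'=a(w_s)$.
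    If $n\ge1$ and $|s-n|\le\frac12$, then $|c_n(w_s)|\ge2/\pi$, and thus $a(w_s)\ge(2/\pi-1/2)n^2$.
    Consequently
    \[
        t=\int_0^{s(t)}\frac{\md\sigma}{a(w_\sigma)}\le\int_0^\infty\frac{\md\sigma}{a(w_\sigma)}<\infty
    \]
    throughout the interval of existence, and there is no global solution.
\end{Exp}

\end{document}
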